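\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Deep Fredholm networks and a rank hierarchy]{Deep Fredholm networks and an exponential rank hierarchy for neural networks of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling a deep Fredholm network produces a neural network with hidden weight matrices of low rank. We show that one missing unit of rank can force exponential width, regardless of depth. For large $d$ and every $k\le d/32$, an explicit smooth function on $[-1,1]^d$ is approximated, together with its gradient, by ReLU networks of polynomial size and rank $k+1$, while rank $k$ requires $d^{d/(32k)-1}$ neurons for arbitrary real weights. For rank one, an exponential lower bound holds already in the uniform norm and for all continuous activation functions. In the least-squares sense, by contrast, rank one is as expressive as full rank up to polynomial overhead.
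\end{abstract}

\maketitle

\section{Introduction}
Compositions of infinitely wide shallow networks are among the few mathematically transparent models of deep learning. They appear as compositions of Barron functions~\cite{LGMRA}, in representer theorems~\cite{PN}, and in the study of training with bottlenecks~\cite{Littwin}. Their finite counterparts have weight matrices of low rank, a structure that is also favoured by weight decay~\cite{Jacot}. Gel\ss, Issagali, and Kornhuber~\cite{GIK} reduced the training of shallow networks to Fredholm integral equations and proposed to continue with \emph{deep Fredholm networks}, whose hidden weight matrices have rank one. All these models are universal. Whether they can replace general deep networks therefore depends on the number of neurons they need.

The known depth separations do not answer this question. The functions of Eldan and Shamir~\cite{ES} and of Daniely~\cite{Daniely} are univariate functions of a quadratic form, so they show that rank one is already exponentially stronger than a single hidden layer. Their lower bounds, like the later ones in~\cite{SRV}, concern shallow networks only. Telgarsky's separation~\cite{Telgarsky} applies at any depth, but uses exponentially large Lipschitz constants. For well-behaved targets, lower bounds against general deep networks meet barriers from circuit complexity~\cite{VS}. Topological arguments show that narrow networks fail to be universal~\cite{Johnson,PYLS}, which is not the case here.

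In this paper we prove exponential lower bounds for networks of arbitrary depth in which a single matrix, the one between the first two hidden layers, has low rank. The targets are explicit, and their Lipschitz constants are polynomial in the dimension $d$. Our main result, Theorem~\ref{thm:HIER}, is a strict hierarchy in the Lipschitz seminorm: a sum of $k+1$ spherical waves is cheap at rank $k+1$ and needs $d^{d/(32k)-1}$ ReLU neurons at rank $k$. This is superpolynomial whenever $k=o(d)$. There is no restriction on the weights, and the later layers may be replaced by any function whatsoever. For the rank-one architecture of~\cite{GIK}, Theorem~\ref{thm:UNIF} gives a lower bound $d^{\Omega(d)}$ in the uniform norm and for all continuous activation functions. Theorem~\ref{thm:LS} shows that neither result extends to the least-squares loss, for which rank one simulates general deep networks. To our knowledge, no exponential separation between consecutive ranks was previously available.

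The main difficulty is the absence of weight bounds. Correlation arguments in the tradition of Hajnal et al.~\cite{HMPST} need a margin, and removing it is notoriously hard for Boolean inputs~\cite{KW}. We recover a margin by passing to a suitable intersection of the hyperplanes of the network.

Section~\ref{sec:NN} fixes the architecture. Section~\ref{sec:STEP} provides the geometric tools, from which the hierarchy is derived in Section~\ref{sec:HIER}. Uniform and least-squares approximation at rank one are treated in Sections~\ref{sec:UNIF} and~\ref{sec:LS}, and Section~\ref{sec:CONC} lists what remains open. The elementary upper bounds are collected in Appendix~\ref{app}.

\section{Deep Fredholm networks}\label{sec:NN}
\subsection{Architecture}
Let $X=[-1,1]^d$, let $|\cdot|$ denote the Euclidean norm, and let $\sigma\colon\R\to\R$ be continuous. The ReLU function is $\sigma(z)=z_+=\max(z,0)$. Given $k_0=d,k_1,\dots,k_L=1$, boxes $Q^{(\ell)}\subset\R^{k_{\ell-1}+1}$, and parameter functions $u^{(\ell)}\in L^2(Q^{(\ell)})^{k_\ell}$, a \emph{deep Fredholm network} is the composition of the layers
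\begin{equation}\label{eq:LAYER}
\cG^{(\ell)}u^{(\ell)}(z)=\frac1{\vol Q^{(\ell)}}\int_{Q^{(\ell)}}\sigma(w\cdot z+b)\,u^{(\ell)}(\eta)\,d\eta,\qquad \eta=(w,b),\quad \ell=1,\dots,L.
\end{equation}
The case $k_1=\dots=k_L=1$ is the one proposed in~\cite{GIK}. Replacing each integral by a finite sum gives a feedforward network without skip connections, in which the matrix between the hidden layers $\ell$ and $\ell+1$ has rank at most $k_\ell$. Conversely, every network with these ranks has this form, as is seen by factorizing its matrices. We speak of a \emph{network of rank $k$} if all these matrices have rank at most $k$.

Every such network can be written as
\begin{equation}\label{eq:NET}
G=g\circ F,\qquad F(x)=\sum_{i=1}^N\sigma(w_i\cdot x+b_i)\,u_i,\quad u_i\in\R^k,\qquad g\colon\R^k\to\R,
\end{equation}
where $N\ge1$ is the width of the first hidden layer. Our lower bounds on $N$ use nothing but~\eqref{eq:NET}.

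\subsection{Measures of accuracy}
We consider the least-squares norm $\|\cdot\|_\pi$ for a Borel probability measure $\pi$ on $X$, the uniform norm $\|\cdot\|_\infty$ on $X$, and the Lipschitz seminorm $\Lip(\cdot)$ on $X$, i.e., the uniform norm of the gradient. Shallow ReLU networks approximate smooth functions in all three senses, because polynomials are sums of univariate polynomials of linear forms~\cite{Pinkus}. Hence the following question is a quantitative one.

\begin{problem}\label{prob:RANK}
Suppose that $f$ is approximated by a deep network of size polynomial in $d$. Is it also approximated by a network of rank $k$ and polynomial size?
\end{problem}

\section{Step functions on hyperplane arrangements}\label{sec:STEP}
\subsection{Traces and jumps}
Fix at most $N$ hyperplanes in $\R^d$. A \emph{flat} is a nonempty intersection of some of them, including $\R^d$ itself. The \emph{walls} of a flat $E$ are the flats of codimension one in $E$. There are at most $N$ of them.

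Choose one side of each wall of $E$. A \emph{step function of degree at most $r$} on $E$ is a polynomial of degree at most $r$ in the indicator functions of these sides, with coefficients in a normed space. This is the filtration of Varchenko and Gelfand~\cite{VG}. Step functions are considered off the walls only, and we always assume $r<\dim E$.

On a wall $E'$, a step function $P$ has two one-sided limits $P^+$ and $P^-$, its \emph{traces}. They are step functions of degree at most $r$ on $E'$. We can write $P=P_0+\chi P_1$, where $\chi$ is the indicator function belonging to $E'$, and $P_0$, $P_1$ involve the other walls only. Hence the \emph{jump} $P^+-P^-=P_1|_{E'}$ has degree at most $r-1$. Passing $j$ times to a wall gives $2^j$ \emph{iterated traces} $P^\epsilon$, $\epsilon\in\{+,-\}^j$, on a flat of codimension $j$ in $E$.

A step function may be large on a tiny cell only. The next proposition finds a flat along which it is large everywhere.

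\begin{proposition}\label{prop:TRACE}
Let $K\subset\R^d$ be an open convex set that meets the flat $E$. Let $P$ be a step function of degree at most $r$ on $E$, and let $M=\max_{K\cap E}\|P\|$.
\begin{enumerate}
\item[(i)] There are a flat $E'\subset E$ of codimension $j\le r$ in $E$ that meets $K$, and iterated traces $P^\epsilon$, $\epsilon\in\{+,-\}^j$, on $E'$, such that
\[
\sum_\epsilon\|P^\epsilon\|\ge(2N)^{-r}M\qquad\text{a.e. on }K\cap E'.
\]
\item[(ii)] Almost everywhere on $K\cap E$, the function $P$ equals a finite sum $\sum_\nu c_\nu\one_{C_\nu}$, where each $C_\nu$ is defined by at most $r$ affine inequalities and $\sum_\nu\|c_\nu\|\le(2N+1)^rM$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both assertions are clear for $r=0$, and we proceed by induction.

(i) A generic segment in $K\cap E$ crosses the walls one at a time, and each at most once. If all jumps within $K$ have norm at most $M/(2N)$, then $\|P\|\ge M/2$ on $K\cap E$, and we take $E'=E$. Otherwise, the jump across some wall exceeds $M/(2N)$ in norm somewhere in $K$. We apply the induction hypothesis to this jump. Each of its iterated traces is the difference of two iterated traces of $P$, so the triangle inequality gives the assertion.

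(ii) Fix $p\in K\cap E$ off the walls. Write each wall $E'$ that meets $K$ as $\{\ell=0\}$ with $\ell$ affine on $E$ and $\ell(p)<0$. If $\ell(x)>0$, the segment from $p$ to $x\in K\cap E$ meets this wall in
\[
\pi_{E'}(x)=\frac{\ell(x)p-\ell(p)x}{\ell(x)-\ell(p)}\in K\cap E'.
\]
Adding the jumps along the segment, oriented away from $p$, we get
\[
P(x)=P(p)+\sum_{E'}\one_{\{\ell>0\}}(x)\,(P^+-P^-)(\pi_{E'}(x))\qquad\text{for a.e. }x\in K\cap E.
\]
Each jump is bounded by $2M$ on $K$, and we expand it by the induction hypothesis. On $\{\ell>0\}$, an affine inequality $\ell'(\pi_{E'}(x))>0$ is equivalent to $\ell(x)\ell'(p)-\ell(p)\ell'(x)>0$, which is affine in $x$. Thus each term involves at most $r$ inequalities. The norms of the coefficients add up to at most $M+2NM(2N+1)^{r-1}\le(2N+1)^rM$.
\end{proof}

\subsection{Removal of thin sections}
The flat found in Proposition~\ref{prop:TRACE} is of no use if it only grazes the domain. We exclude this by shrinking the domain in advance. Volumes of sections are taken in their own dimension.

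\begin{proposition}\label{prop:TRIM}
Let $r<d$ and $\tau=(2\sqrt d\,(N+1))^{-r}$. There is a nonempty open convex set $K\subset X$ such that $\vol(K\cap E)\ge\tau$ for every flat $E$ of codimension at most $r$ that meets $K$.
\end{proposition}

\begin{proof}
Start with the interior of $X$. Suppose that a flat $E=x_0+V$ of codimension $j$, $1\le j\le r$, meets the current set $K$ in volume less than $\tau$. Let $\phi(z)=\vol(K\cap(E+z))$ for $z\in V^\perp$. By the Brunn--Minkowski inequality, $\{\phi\ge\tau\}$ is convex. As it does not contain $0$, there is $a\in V^\perp\setminus\{0\}$ with $\phi(z)<\tau$ whenever $a\cdot z<0$. Replace $K$ by $K\cap\{a\cdot(x-x_0)>0\}$, which is disjoint from $E$.

The support of $\phi$ lies in a ball of radius $\sqrt d$. Hence this step removes a volume of at most $\tau(2\sqrt d)^j\le(N+1)^{-r}$. There are at most $(N+1)^r$ flats in question, and each is treated at most once. So the procedure stops, and the final set has volume at least $2^d-1\ge\tau$.
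\end{proof}

\section{The rank hierarchy}\label{sec:HIER}
\subsection{Sums of spherical waves}
For $1\le k\le d/32$ we set
\begin{equation}\label{eq:WAVES}
f_k(x)=d^{-7}\sum_{j=1}^{k+1}\sin s_j(x),\qquad s_j(x)=d^7x_j+j\,d^4|x|^2 .
\end{equation}
The scaling is such that the gradient of $f_k$ is of order $\sqrt k$.

\begin{theorem}\label{thm:HIER}
There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and $1\le k\le d/32$.
\begin{enumerate}
\item[(a)] For each $\varepsilon\in(0,1)$ there is a ReLU network $G$ of rank $k+1$ with two hidden layers, and with widths and weights polynomial in $d/\varepsilon$, such that $\|f_k-G\|_\infty+\Lip(f_k-G)\le\varepsilon$.
\item[(b)] Let $G=g\circ F$ be of the form \eqref{eq:NET} with ReLU activation, arbitrary real weights, and an arbitrary function $g\colon\R^k\to\R$. If $\Lip(f_k-G)\le1/4$, then
\[
N\ge d^{\,d/(32k)-1}.
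\]
\item[(c)] Let $\sigma$ be any $1$-Lipschitz function and $F(x)=\int\sigma(w\cdot x+b)\,d\nu(w,b)$ with a finite, compactly supported, $\R^k$-valued measure $\nu$. If $g$ is $\Lambda$-Lipschitz and $\Lip(f_k-g\circ F)\le1/4$, then
\[
\Lambda\int|w|\,d|\nu|\ge d^{\,d/(32k)}.
\]
\end{enumerate}
\end{theorem}

Part (c) applies to the Fredholm networks \eqref{eq:LAYER} themselves, for which width has no meaning. Part (a) is proved in Appendix~\ref{app}. For the rest of this section, $d$ is sufficiently large.

We identify $\R^{k+1}$ with the first $k+1$ coordinates and introduce
\[
v(x)=(\cos s_j(x))_{j=1}^{k+1},\qquad \Xi(x)=\tfrac12I-v(x)v(x)^\top .
\]
For $i\le k+1$ we have $\partial_if_k=\cos s_i+2d^{-3}x_i\sum_jj\cos s_j$. Therefore
\begin{equation}\label{eq:GRAD}
|\nabla f_k(x)\cdot a-v(x)\cdot a|\le(k+2)^3d^{-3}|a|\le\tfrac18|a|\qquad\forall x\in X,\ a\in\R^{k+1}.
\end{equation}

\subsection{A matrix inequality}
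The gradient of $g\circ F$ lies in the span of the gradients of the components of $F$. This observation is standard in nonlinear dimension reduction~\cite{BMPZ}. The following polynomial form of it will eliminate $g$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius product and $\adj$ for the adjugate.

\begin{proposition}\label{prop:MATRIX}
Let $J\in\R^{k\times(k+1)}$, $\theta>0$, and $A=I+\theta J^\top J$. Then $P=\adj A$ is positive definite, and its entries are polynomials of degree at most $2k$ in the entries of $J$. If $v(x)^\top A^{-1}v(x)\le1/4$, then
\begin{equation}\label{eq:KEY}
\langle P,\Xi(x)\rangle\ge\tfrac14\tr P\ge\tfrac14 .
\end{equation}
\end{proposition}

\begin{proof}
We have $P=\det(A)A^{-1}$, and its entries are $k\times k$ minors of $A$ up to sign. Since $J$ has a nontrivial kernel, $\tr A^{-1}\ge1$. Thus $\tr P\ge\det A\ge1$ and $v^\top Pv\le\frac14\det A\le\frac14\tr P$.
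\end{proof}

\subsection{Decorrelation on large sections}
Inequality \eqref{eq:KEY} says that $P$ is correlated with $\Xi$. On any section that is not too small, functions of few linear forms have almost no such correlation.

\begin{proposition}\label{prop:CHIRP}
Let $K'\subset X$ be a relatively open convex subset of an affine subspace $E$ of codimension at most $2k$, with $\vol K'\ge d^{-d/16}$. Then there is an absolutely continuous probability measure $\gamma$ on $K'$ such that
\[
\Big|\int\Phi\;\Xi_{ij}\,d\gamma\Big|\le4d^{-d/4}\sup|\Phi|,\qquad i,j=1,\dots,k+1,
\]
for every bounded Borel function $\Phi$ on $E$ that depends on at most $2k$ linear forms.
\end{proposition}

\begin{proof}
Let $\bar x$ and $\Sigma$ be the mean and the covariance, within $E$, of the uniform distribution on $K'$. As Gaussians maximize entropy, $(\vol K')^2\le(2\pi e)^d\det\Sigma$. Moreover $\tr\Sigma\le d$, so the product of any subfamily of the eigenvalues is at most $e^d$. If $d/4$ or more eigenvalues were smaller than $1/d$, we would get $d^{-d/8}\le(2\pi e^2)^dd^{-d/4}$, which is false for large $d$. Hence the eigenvalues $\ge1/d$ belong to an invariant subspace $V$ of dimension at least $3d/4-2k$.

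Let $Z$ be a Gaussian vector in $E$ with mean $\bar x$ and covariance $d^{-2}\Sigma$. A convex body with barycenter $0$ and identity covariance contains the unit ball~\cite[Theorem~4.1]{KLS}. For a standard Gaussian vector $\zeta$ in $\R^d$ this gives
\[
\mathbb P(Z\notin K')\le\mathbb P(|\zeta|\ge d)\le2^{d/2}e^{-d^2/4}\le d^{-d/4}.
\]

Now fix $\Phi$. Its linear forms vanish on a subspace $W\subset V$ of dimension at least $3d/4-4k\ge d/2$. In distribution, $Z=Z'+d^{-3/2}\zeta_W$, where $\zeta_W$ is standard Gaussian on $W$ and independent of $Z'$. Then $\Phi(Z)=\Phi(Z')$. A scalar standard Gaussian $t$ satisfies $|\mathbb E\,e^{\mathrm i(\alpha t^2+\beta t)}|\le(1+4\alpha^2)^{-1/4}$ for real $\alpha,\beta$. Conditioning on $Z'$, we obtain
\[
\big|\mathbb E\,\Phi(Z)\,e^{\mathrm i(\omega|Z|^2+\xi\cdot Z)}\big|\le(1+4d^2)^{-d/8}\sup|\Phi|\le d^{-d/4}\sup|\Phi|
\]
for all real $\omega$ with $|\omega|\ge d^4$ and all $\xi\in\R^d$. The entries of $\Xi$ are
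\[
\Xi_{ii}=-\tfrac12\cos2s_i,\qquad\Xi_{ij}=-\tfrac12\cos(s_i+s_j)-\tfrac12\cos(s_i-s_j)\quad(i\ne j),
\]
and all these phases are of the above type. So $|\mathbb E\,\Phi(Z)\Xi_{ij}(Z)|\le d^{-d/4}\sup|\Phi|$. As $|\Xi_{ij}|\le1$, the law $\gamma$ of $Z$ conditioned on $K'$ has the required property.
\end{proof}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:HIER}(b)]
Assume that $N<d^{d/(32k)-1}$. Then
\begin{equation}\label{eq:SMALL}
(4\sqrt d\,N)^{2k}\le d^{d/16}.
\end{equation}
Consider the arrangement of the hyperplanes $\{w_i\cdot x+b_i=0\}$ with $w_i\neq0$. Let $J(x)$ consist of the first $k+1$ columns of the Jacobian of $F$. It is a step function of degree at most one.

Let $x$ be an interior point of $X$ in an open cell of the arrangement, and let $a\in\ker J(x)$. Then $F$, and hence $G$, is constant on a short segment through $x$ in the direction $a$. This yields $|\nabla f_k(x)\cdot a|\le|a|/4$. By \eqref{eq:GRAD}, the orthogonal projection of $v(x)$ onto $\ker J(x)$ has norm at most $3/8$.

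As $\theta\to\infty$, the matrix $(I+\theta J^\top J)^{-1}$ tends to the orthogonal projector onto $\ker J$. There are finitely many cells and $v$ is bounded. So we can fix $\theta$ such that
\[
P(x)=\adj\big(I+\theta J(x)^\top J(x)\big)
\]
satisfies \eqref{eq:KEY} at all such points $x$. This is a step function of degree at most $r=2k$. We measure its values in the nuclear norm, which bounds each entry and equals the trace on positive definite matrices.

Choose $K$ by Proposition~\ref{prop:TRIM}, and set $M=\max_K\tr P>0$. Proposition~\ref{prop:TRACE}(i) provides a flat $E$ of codimension at most $2k$ that meets $K$, together with iterated traces $P^\epsilon$. Put $K'=K\cap E$ and $\bar P=\sum_\epsilon P^\epsilon$. For a.e.\ $x\in K'$, each $P^\epsilon(x)$ is a value that $P$ takes at points of $K$ arbitrarily close to $x$. As $\Xi$ is continuous, we conclude that
\begin{equation}\label{eq:MARGIN}
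\|\bar P\|\le2^{2k}M,\qquad\langle\bar P,\Xi\rangle\ge\tfrac14\sum_\epsilon\tr P^\epsilon\ge\tfrac14(2N)^{-2k}M\qquad\text{a.e. on }K'.
\end{equation}

By Proposition~\ref{prop:TRACE}(ii), $\bar P$ agrees a.e.\ on $K'$ with a combination of indicator functions, each depending on at most $2k$ linear forms, whose coefficients have total norm at most $(4N+2)^{2k}M$. By the choice of $K$ and \eqref{eq:SMALL}, we have $\vol K'\ge d^{-d/16}$. Integrating \eqref{eq:MARGIN} with respect to the measure of Proposition~\ref{prop:CHIRP} gives
\[
\tfrac14(2N)^{-2k}M\le4(k+1)^2d^{-d/4}(4N+2)^{2k}M .
\]
The number $M$, which is the only remaining influence of the weights, cancels. With \eqref{eq:SMALL} we arrive at $d^{d/4}\le16d^2(4N)^{4k}\le16d^{2+d/8}$, a contradiction for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HIER}(c)]
By \eqref{eq:GRAD} at $x=0$, the function $g$ is not constant. After rescaling $\nu$ and $g$, we may thus assume $\Lambda=1$. Put $B=\int|w|\,d|\nu|$. At almost every $x$, both $F$ and $g\circ F$ are differentiable, and the $i$-th column of $J(x)$ is the integral of $\sigma'(w\cdot x+b)$ times the $i$-th component of $w$ with respect to $\nu$. Here $\sigma'$ is a Borel representative with $|\sigma'|\le1$. For $A=I+64J^\top J$ and $a\in\R^{k+1}$, estimate \eqref{eq:GRAD} gives
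\[
|v\cdot a|\le|Ja|+\tfrac38|a|\le\tfrac12(a^\top Aa)^{1/2}.
\]
Hence $v^\top A^{-1}v\le1/4$, and $P=\adj A$ satisfies \eqref{eq:KEY} almost everywhere.

Each entry of $A$ is a superposition, of total mass at most $1+64B^2$, of functions bounded by one that depend on at most two linear forms. The same then holds for the entries of $P$, with mass $k!(1+64B^2)^k$ and $2k$ linear forms. Proposition~\ref{prop:CHIRP}, applied to the interior of $X$, yields
\[
\tfrac14\le4d^2d^{-d/4}\,k!\,(1+64B^2)^k .
\]
For large $d$ it follows that $1+64B^2\ge d^{d/(8k)-1}\ge d^{d/(16k)+1}$, and so $B\ge d^{d/(32k)}$.
\end{proof}

\section{Uniform approximation at rank one}\label{sec:UNIF}
For $k=1$ we need neither gradients nor a particular activation function. Let $d=2n$ and consider the wave packet
\begin{equation}\label{eq:PACKET}
f(x,y)=(1-|x|^2)_+\cos(\lambda\,x\cdot y),\qquad x,y\in[-1,1]^n .
\end{equation}
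It is uniformly approximated to accuracy $\varepsilon$ by a ReLU network of rank two with two hidden layers and size polynomial in $n,\lambda,1/\varepsilon$ (see Appendix~\ref{app}). A \emph{continuous ridge function} is a function $z\mapsto\phi(w\cdot z)$ with an arbitrary continuous profile $\phi$.

\begin{theorem}\label{thm:UNIF}
Let $m\ge n\ge2$ be integers and $\lambda\ge4\cdot10^4\,nm^2$. Let $F$ be a sum of $N$ continuous ridge functions, and let $g\colon\R\to\R$ be arbitrary. If $\|f-g\circ F\|_\infty\le1/10$, then
\[
N\ge\binom{n+m-1}{n-1}.
\]
In particular, $N\ge n^{n-1}$ for $\lambda=4\cdot10^4\,n^5$.
\end{theorem}

For a unit vector $y$ we abbreviate $h(x)=f(x,y)$ and $c(x)=\cos(\lambda x\cdot y)$. The first step of the proof shows that $g$ cannot make use of any folding.

\begin{proposition}\label{prop:ORDER}
Let $\Phi$ be continuous on $[-1,1]^n$ with $|h-g\circ\Phi|\le1/10$. After adding a constant to $\Phi$ and possibly changing its sign, the following holds.
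\begin{enumerate}
\item[(i)] $\Phi>0$ on $\{h>1/5\}$ and $\Phi<0$ on $\{h<-1/5\}$.
\item[(ii)] If $h(x)\le1/10$ and $h(x')>3/10$, then $\Phi(x)<\Phi(x')$. The same is true with $(h,\Phi)$ replaced by $(-h,-\Phi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $Z=\{x\in[-1,1]^n:|x|\ge1\}$ is connected, and $h$ vanishes on it. From any point $x$ of the unit ball we can move to $Z$ in a direction $a\perp y$ with $a\cdot x\ge0$. Along this path $c$ is constant and $|h|$ does not increase. Hence, for every $t\ge0$, the sets $\{h\le t\}$ and $\{h\ge-t\}$ are connected and contain $Z$. We normalize $\Phi$ to vanish at some point of $Z$. Then it maps these sets onto intervals containing $0$.

Note that $\Phi(x)=\Phi(x')$ implies $|h(x)-h(x')|\le1/5$. Let $h(x^+)>1/5$ and $h(x^-)<-1/5$. Such points exist, e.g., $0$ and $\pi y/\lambda$. The value $\Phi(x^+)$ is not in $\Phi(\{h\le0\})$, so it does not lie between $0$ and $\Phi(x^-)$. Likewise, $\Phi(x^-)$ does not lie between $0$ and $\Phi(x^+)$. The two values are therefore nonzero and of opposite sign, which gives (i). In (ii), the value $\Phi(x')$ is positive and lies outside the interval $\Phi(\{h\le1/10\})$, hence above it. The other case is symmetric.
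\end{proof}

The second step constructs a density that annihilates the first layer and essentially has the sign of $h$. The use of homogeneous polynomials vanishing at the ridge directions is classical~\cite{LP}.

\begin{proof}[Proof of Theorem~\ref{thm:UNIF}]
Assume that $N<\binom{n+m-1}{n-1}$. Then some real homogeneous polynomial $p\ne0$ of degree $m$ on $\R^n$ vanishes at the $x$-components of all $N$ ridge directions. We normalize it so that $|p|\le1$ on the unit ball and $p(y)=1$ for a unit vector $y$, which we now fix. Kellogg's inequality~\cite{Kellogg} states that $\max|\nabla q|\le j\max|q|$ on the unit ball for every real homogeneous polynomial $q$ of degree $j$. Hence $|\partial^\alpha p(y)|\le m^{|\alpha|}$.

Let $\kappa=100m$, let $\chi$ be the probability density proportional to $\prod_i(1-x_i^2)_+^\kappa$, and define
\[
\mu=\operatorname{Re}\big[(\mathrm i\lambda)^{-m}\,p(\partial)\big(\chi\,e^{\mathrm i\lambda x\cdot y}\big)\big].
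\]
For smooth $\phi$ we have $p(\partial)[\phi(w\cdot x)]=p(w)\phi^{(m)}(w\cdot x)$. Integration by parts and uniform approximation of the profiles show that $\mu$ is orthogonal to $\Phi=F(\cdot,y)$ and to constants. Normalizing $\Phi$ as in Proposition~\ref{prop:ORDER}, we get
\begin{equation}\label{eq:CAKE}
0=\int\Phi\,\mu\,dx=\int_0^\infty\Big(\int_{\{\Phi>z\}}\mu\,dx-\int_{\{\Phi<-z\}}\mu\,dx\Big)dz .
\end{equation}

We next compare $\mu$ with $c\chi$. Leibniz' rule for $(1-t)^\kappa(1+t)^\kappa$ bounds the $j$-th derivative of this function by $(2\kappa)^j(1-t^2)^{\kappa-j}$ for $|t|\le1$ and $j\le m$. Put $\beta(x)=\frac1n\sum_i(1-x_i^2)^{-1}$. Since $2nm\kappa/\lambda\le1/200$, we obtain
\[
|\mu-c\chi|\le\sum_{1\le|\alpha|\le m}\frac{|\partial^\alpha p(y)|\,|\partial^\alpha\chi|}{\alpha!\,\lambda^{|\alpha|}}\le\chi\sum_{j=1}^m\frac1{j!}\Big(\frac\beta{200}\Big)^j .
\]
On $\{|h|>1/10\}$ we have $\beta\le10$ and $|c|>1/10>e^{1/20}-1$. So $\mu$ is nonzero and has the sign of $h$ on this set.

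The integrals $I_a=\int_{-1}^1(1-t^2)^a\,dt$ satisfy $I_{a-1}/I_a=1+1/(2a)$ for $a\ge1$. With Jensen's inequality this gives $\int\beta^j\chi\le(3/2)^j$ for $j\le m$, and hence
\begin{equation}\label{eq:L1}
\int|\mu-c\chi|\le e^{3/400}-1\le\frac1{100},\qquad\int|h-c|\,\chi\le\int|x|^2\chi=\frac n{2\kappa+3}\le\frac1{200}.
\end{equation}
One integration by parts shows that $|\int\chi\cos(j\lambda x\cdot y)|\le3n\kappa/\lambda\le1/100$ for $j=1,2$. Therefore
\begin{equation}\label{eq:MEAN}
\int\tfrac12(h^2\pm h)\,\chi\ge\int\tfrac12(c^2\pm c)\,\chi-\frac3{400}\ge\frac14-\frac7{400}.
\end{equation}

Now let $z>0$ be such that $Y=\{\Phi>z\}$ is nonempty. If $Y\subset\{h>1/10\}$, then $\int_Y\mu>0$. Otherwise, Proposition~\ref{prop:ORDER} gives $\{h>3/10\}\subset Y\subset\{h\ge-1/5\}$. This implies the pointwise inequality $h\one_Y\ge\frac12(h^2+h)-\frac15$. By \eqref{eq:L1} and \eqref{eq:MEAN},
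\[
\int_Y\mu\ge\int_Yh\chi-\frac3{200}\ge\frac14-\frac7{400}-\frac15-\frac3{200}>0 .
\]
By symmetry, $\mu$ has a negative integral over each nonempty set $\{\Phi<-z\}$. As $\Phi$ is not identically zero, this contradicts \eqref{eq:CAKE}. The last assertion of the theorem follows with $m=n^2$.
\end{proof}

\begin{remark}
Continuity of the activation function is needed. A single Heaviside layer of polynomial width can output the index of the cell of a fine grid that contains the input, and $g$ can then look up the value of $f$.
\end{remark}

\section{Least-squares approximation at rank one}\label{sec:LS}
For the loss functional used in~\cite{GIK}, the answer to Problem~\ref{prob:RANK} is affirmative whenever the target has a polynomial Lipschitz constant. The proof combines known ideas: the scalar encoding of a grid cell~\cite{PYLS}, the simulation of wide networks by bit manipulation~\cite{VYS}, and computation in a single register~\cite{FGH}.

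\begin{theorem}\label{thm:LS}
Let $f\colon X\to[-1,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and be computed by a ReLU network with at most $S\ge d$ neurons and parameters bounded by $2^S$. For every $\pi$ and every $\varepsilon\in(0,1)$, there is a ReLU network $G$ of rank one with $\|f-G\|_\pi\le\varepsilon$. Its first hidden layer has $O(d^{3/2}\Lambda/\varepsilon)$ neurons, all others have three, and its depth is polynomial in $S$ and $\log(2\Lambda/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $p=\lceil\log_2(8\sqrt d\,\Lambda/\varepsilon)\rceil$. For $0<j<2^p$, choose a cut point within $2^{-p-1}$ of $-1+j2^{1-p}$ that is not an atom of any coordinate marginal of $\pi$. Let $a_i$ be the number of cut points below $x_i$. The vector $a$ determines $f(x)$ up to an error of $\varepsilon/4$. By fixed-point evaluation of the given network, a circuit of $T$ NAND gates computes from the bits of $a$ an integer $t\in[0,2^{p+1}]$ with $|2^{-p}t-1-f(x)|\le\varepsilon/2$. Here $T$ is polynomial in $S$ and $p$.

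With two neurons per cut point and coordinate, the first layer outputs the integer
\[
z=2^{p+2}\sum_{i=1}^d2^{(i-1)p}a_i
\]
outside thin strips around the cuts. We choose these strips to have total $\pi$-measure at most $\varepsilon^2/8$. We regard $z$ as a register of $R=p+2+dp+3T$ bits. For integers $z\ge0$ and $q$,
\[
z=z_+,\qquad\one_{z\ge q}=(z-q+1)_+-(z-q)_+,\qquad\one_{z<q}=(q-z)_+-(q-1-z)_+ .
\]
Hence each of the maps
\[
2z-(2^R-1)\one_{z\ge2^{R-1}},\qquad z+2^j\one_{z\ge2^{R-1}},\qquad z+2^j\one_{z<3\cdot2^{R-2}},\qquad z-2^j\one_{z\ge2^j}
\]
is a layer of three neurons with scalar input and output. The first one rotates the register. The second one copies the top bit to an empty position $j$, and the third one writes the NAND of the two top bits there. The fourth one erases bit $j$ if all higher bits vanish.

To evaluate a gate, we copy its inputs to two adjacent empty positions, rotate these to the top, and write the result to a third one. This takes $O(R)$ layers. Afterwards we copy the bits of $t$ to the $p+2$ positions that were initially lowest, rotate back, and erase all other bits from the top down. The last layer is $(2^{-p}z)_+-(2^{-p}z-2)_+-1$ and takes values in $[-1,1]$. The depth is $O(R^2)$, and $\|f-G\|_\pi^2\le\varepsilon^2/4+4\varepsilon^2/8\le\varepsilon^2$.
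\end{proof}

\section{Conclusion and outlook}\label{sec:CONC}
The cost of the rank constraint in deep Fredholm networks depends on how the error is measured. In the least-squares sense it is polynomial, although our construction needs exponentially large weights. In the uniform norm, rank one is exponentially weaker than rank two. If gradients are to be approximated as well, every rank $k=o(d)$ is superpolynomially weaker than the next one, and no number of later layers makes up for this. In particular, for the wave packet~\eqref{eq:PACKET}, rank-one networks of polynomial size reach a small loss for every data distribution, while each of them has an error of more than $1/10$ somewhere.

We have not optimized the constants, and $d_0$ is very large. We do not know whether the hierarchy holds in the uniform norm for $k\ge2$, or in mean-square Sobolev norms. It is also open whether the factor $1/k$ in the exponent is necessary. Finally, our arguments concern the matrix that follows the first hidden layer and do not cover skip connections that bypass it.

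\appendix
\section{Construction of the approximating networks}\label{app}
Let $I_\delta\phi$ be the piecewise linear interpolant of a univariate function $\phi$ with mesh size $\delta\le1$. On an interval of length $l\ge1$ it is a shallow ReLU network with $O(l/\delta)$ neurons. It approximates $\phi$, and almost everywhere $\phi'$, up to $\delta\sup|\phi''|$.

\subsection{Sums of spherical waves}
Let $q(x)=\sum_i(I_\delta\phi)(x_i)$ with $\phi(t)=t^2$. A first hidden layer of width $O(d/\delta)$ provides the $k+1$ functions $\tilde s_j=d^7x_j+jd^4q$. They differ from $s_j$ by at most $d^6\delta$, both in value and in gradient, and they are bounded by $O(d^7)$. A second hidden layer of width $O(d^8/\delta)$ provides
\[
G=d^{-7}\sum_{j=1}^{k+1}(I_\delta\sin)(\tilde s_j).
\]
This network has rank $k+1$. Since $|\nabla s_j|=O(d^7)$, the chain rule gives $\|f_k-G\|_\infty+\Lip(f_k-G)=O(d^7\delta)$. This proves Theorem~\ref{thm:HIER}(a).

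\subsection{The wave packet}
The function \eqref{eq:PACKET} equals $\Psi(|x|^2,x\cdot y)$ with $\Psi(s,q)=(1-s)_+\cos\lambda q$. As $4x_iy_i=(x_i+y_i)^2-(x_i-y_i)^2$, a first hidden layer of width $O(n/\delta)$ provides both arguments up to $O(n\delta)$. On $[-2n,2n]^2$, the function $\Psi$ has Lipschitz constant $O(n\lambda)$. We extend it periodically by reflection. By Jackson's theorem, it lies within $\varepsilon/3$ of a bivariate trigonometric polynomial whose degree and coefficients are polynomial in $n,\lambda,1/\varepsilon$. Each term is a ridge function of $(s,q)$ and is interpolated in the second hidden layer. For polynomially small $\delta$, the resulting network of rank two has uniform error at most $\varepsilon$.

\end{document}
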